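# The Sample Complexity of Universally Compressing Low-Entropy Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of universal lossless compression, in the sense of Viaud and Kontoyiannis, is examined for irreducible first-order Markov sources on $m$ symbols whose Rényi entropy rate of order $1/2$ is at most $h$. For fixed $\epsilon\in(0,1/3)$, large $m$ and $0<h\le\log m-70\log\log m$, it is shown to equal
$$\sqrt{m2^h}+\min\{m^{3/5},(m^2h)^{1/3}\}$$
up to factors polylogarithmic in $m$. The first term is the birthday bound suggested by the memoryless theory. The second shows that this bound can fail by a polynomial factor. In particular, there are stationary ergodic sources with entropy rate tending to zero whose mixture is nearly indistinguishable from uniform noise for order $m^{3/5}$ steps. Up to logarithmic factors, the sample complexity does not change as $h$ ranges from $m^{-1/5}$ to $\frac15\log m$. The upper bound requires no stationarity, reversibility or mixing assumption.

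## 1 Introduction

### 1.1 Universal sample complexity

Let $A$ be an alphabet of size $m$, and let $\mathcal S$ be a family of sources $\mathbf X=\{X_t;\,t\ge1\}$ on $A$. Following Viaud and Kontoyiannis [13], the *universal sample complexity* $n^*(\mathcal S,\epsilon)$ is the least $n$ for which there are an injective map $f_n:A^n\to\{0,1\}^*$ and a rate $R>0$ with
$$\sup_{\mathbf X\in\mathcal S}\mathbb P\big(|f_n(X^n)|>nR\big)\le\epsilon
\qquad\text{and}\qquad \frac{2^{nR}}{m^n}\le\epsilon. \tag{1}$$
Here $|f_n(x^n)|$ is the codeword length. Logarithms are to base 2.

The bounds in [13] are expressed through the Rényi divergence of order $1/2$ from the uniform source. For the memoryless sources at divergence at least $\delta$, with $0<\delta<\log e$ and small fixed $\epsilon$, the sample complexity has order $\sqrt m/\delta$ [13, Theorem 6.4]. It is achieved by counting collisions. For a *known* Markov source, the divergence is replaced by the divergence rate $\log m-H_{1/2}(\mathbf X)$, where $H_{1/2}(\mathbf X)$ is the Rényi entropy rate [13, Section 5].

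We ask how far these results extend to an *unknown* Markov source. The natural family is
$$\mathcal M_h=\{\text{irreducible first-order Markov sources on }A\text{ with }H_{1/2}(\mathbf X)\le h\},$$
with arbitrary initial distributions. Its members are at divergence rate at least $\delta=\log m-h$ from the uniform source.

### 1.2 The birthday approximation

A chain in which each state has $2^h$ equally likely successors uses $m2^h$ transitions. One expects it to repeat a transition after about $\sqrt{m2^h}$ steps, whereas the uniform source takes about $m$ steps. Collision counting therefore suggests
$$n^*(\mathcal M_h,\epsilon)\approx\sqrt{m2^h}=m2^{-\delta/2}. \tag{2}$$
For bounded $h$, this would extend the square-root law of [13] to Markov sources. We show that this extension is false, and find the correct exponent.

### 1.3 Outline of main results

Write
$$\Psi=\Psi(m,h)=\sqrt{m2^h}+\min\{m^{3/5},(m^2h)^{1/3}\}.$$

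**Theorem 1.1 (Universal sample complexity of Markov sources).** *For each $\epsilon\in(0,1/3)$ there are $c>0$ and $m_0$, depending only on $\epsilon$, such that for all $m\ge m_0$ and $0<h\le\log m-70\log\log m$:*

(i) $\;n^*(\mathcal M_h,\epsilon)\ge c\Big[\sqrt{m2^h}+\min\big\{m^{3/5},(m^2h/\log m)^{1/3}\big\}\Big]$.

(ii) $\;n^*(\mathcal M_h,\epsilon)\le 9(\log m)^{30}\,\Psi(m,h)$.

*The bound (i) also holds for the subfamily of stationary sources with strictly positive transition matrices.*

Up to logarithmic factors, there are four regimes.

| Entropy rate bound | Sample complexity |
|---|---|
| $0<h\le m^{-1/2}$ | $m^{1/2}$ |
| $m^{-1/2}\le h\le m^{-1/5}$ | $(m^2h)^{1/3}$ |
| $m^{-1/5}\le h\le\frac15\log m$ | $m^{3/5}$ |
| $\frac15\log m\le h\le\log m-70\log\log m$ | $\sqrt{m2^h}$ |

The approximation (2) is correct in the first and last regimes. In between, it is too small by a factor as large as $m^{1/10}$.

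Part (i) is proved in Section 3. The hard sources move through deterministic *corridors* of length about $\ell$, joined by *hubs*. The number of hubs is tuned so that repeated hubs supply the number of collisions expected of a uniform string. Two events can reveal the construction:

- A corridor is used twice. This has probability $O(n^2/(m\ell))$.
- Two collisions occur within about $\ell$ steps of each other. This has probability $O(n^3\ell/m^2)$.

Balancing the two gives $\ell=m^{1/5}$ and $n=m^{3/5}$.

Part (ii), proved in Section 4, shows that no other construction does substantially better. The chains in $\mathcal M_h$ may mix arbitrarily slowly, so the proof deduces the mixing it needs from the observed collisions.

### 1.4 History and general remarks

The connection between (1) and uniformity testing is developed in [13]. Collision and coincidence tests for independent samples go back to Goldreich and Ron [6] and Paninski [10].

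The closest earlier lower bound that we know of is due to Gagie [5]. For first-order sources, it says that $\Omega(\sqrt m)$ symbols are needed to distinguish a deterministic chain from uniform noise. Daskalakis, Dikkala and Gravin [4] introduced identity testing from a single trajectory, in a distance that is a function of the divergence rate used here. Their tests, and those of Cherapanamjeri and Bartlett [3], concern symmetric chains. Wolfer and Kontorovich [14] treat ergodic reference chains in a row-wise distance. All these tests use trajectories of length at least of order $m$. Entropy rate estimation [7] and birthday bounds for Markov chains [8] have been studied under mixing assumptions. We are not aware of an earlier lower bound of larger order than (2), or of a sublinear upper bound for $\mathcal M_h$.

Several of our tools are borrowed. The lower bound uses patterns, as in [9], and compares probabilities on a set of good outcomes, as in Patarin's method [11]. Proposition 2.3 is a maximal, nonstationary version of the entropy argument of Avez and Kaimanovich–Vershik, in the quantitative form used by Benjamini, Duminil-Copin, Kozma and Yadin [2]. Proposition 4.3 uses ball growing, as in Awerbuch [1].

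## 2 Preliminaries

We write $U$ for the uniform distribution on $A$ and $\|\cdot\|$ for total variation distance. Intervals of times consist of integers.

For a stochastic matrix $\mathbf P$, let $\sqrt{\mathbf P}$ be its entrywise square root, let $\lambda$ be the spectral radius of $\sqrt{\mathbf P}$, and put $H_{1/2}(\mathbf P)=2\log\lambda$. When $\mathbf P$ is irreducible, this is the Rényi entropy rate of the chain for every initial distribution [12].

The first proposition is a form of the reduction to testing in [13].

**Proposition 2.1 (Compression and testing).** *Let $\epsilon\in(0,1/3)$.*

(i) *Let $\bar P_n$ be the law of $X^n$ under a finite mixture of stationary Markov chains, possibly reducible, each with $H_{1/2}(\mathbf P)<h$. If $\|\bar P_n-U^n\|<1-3\epsilon$, then $n^*(\mathcal M_h,\epsilon)>n$. The same holds for the subfamily of stationary sources with strictly positive transition matrices.*

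(ii) *Suppose a randomized test on $A^n$ accepts with probability at most $\epsilon/4$ under $U^n$, and at least $1-\epsilon/4$ under every source in $\mathcal M_h$. Then $n^*(\mathcal M_h,\epsilon)\le n$.*

*Proof.* (i) If $\mathbf P$ has stationary distribution $\pi$, replace each row by $(1-\alpha-\alpha^2)\mathbf P(s,\cdot)+\alpha\pi+\alpha^2U$. The new matrix is strictly positive. Its stationary distribution $\pi'$ satisfies
$$\pi'-\pi=(1-\alpha-\alpha^2)(\pi'-\pi)\mathbf P+\alpha^2(U-\pi),$$
so $\|\pi'-\pi\|\le\alpha$. By continuity, both strict inequalities in the hypothesis survive for small $\alpha>0$. We may therefore assume that all the chains lie in the subfamily.

Suppose (1) holds at a blocklength $k\le n$. Fewer than $2^{kR+1}$ strings have codewords of length at most $kR$. These strings have probability at most $2\epsilon$ under $U^k$ and at least $1-\epsilon$ under the mixture, a contradiction.

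(ii) Let $C$ be the set of strings accepted with probability at least $1/2$. By Markov's inequality, $U^n(C)\le\epsilon/2$, and $\mathbb P(X^n\notin C)\le\epsilon/2$ for every source. Give the shortest codewords to $C$, and take $2^{nR}=2|C|$. $\square$

The constraint $H_{1/2}(\mathbf P)\le h$ is asymptotic, but on closed walks it takes effect at once. Write $p_t=\mathbf P(X_t,X_{t+1})$.

**Proposition 2.2 (Closed walks).** *Suppose $H_{1/2}(\mathbf P)\le h$ and $n\le m$. For any initial distribution, with probability at least $1-1/m$,*
$$\sum_{t=i}^{j-1}\log\frac1{p_t}\le nh+6\log m\qquad\text{for all }i<j\le n\text{ with }X_i=X_j.$$

*Proof.* Fix $i<j$, put $d=j-i$, and condition on $X_i=s$. The square roots of the probabilities of the closed walks of length $d$ from $s$ sum to $(\sqrt{\mathbf P})^d(s,s)$. A diagonal entry of a nonnegative matrix is at most its spectral radius, so this sum is at most $2^{nh/2}$. The closed walks of probability below $2^{-nh}m^{-6}$ therefore have total probability at most $m^{-3}$. Sum over $i$ and $j$. $\square$

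For an integer $T\ge1$, define the *occupation law*
$$G^T_s=\frac1T\sum_{u=0}^{T-1}\mathbf P^u(s,\cdot).$$
The *$T$-oscillation* of an interval $I$ is $\max_{t,t'\in I}\|G^T_{X_t}-G^T_{X_{t'}}\|$. The next result is proved in Appendix A.

**Proposition 2.3 (Occupation laws vary slowly).** *Let $m\ge3$, $1\le d\le T\le m$ and $kd\ge T$. For any Markov chain on $A$, the average $T$-oscillation of $k$ consecutive intervals of length $d$ has expectation at most $8\sqrt{(d/T)\log m}$.*

## 3 Lower bounds

### 3.1 Sparse sources

We begin with the standard birthday argument.

**Proposition 3.1 (Birthday lower bound).** *For each integer $k\ge1$, there is a finite mixture of stationary chains with $H_{1/2}(\mathbf P)\le\log k$ such that $\|\bar P_n-U^n\|\le n^2/(mk)$ for all $n$.*

*Proof.* Choose independent uniform permutations $\pi_1,\dots,\pi_k$ of $A$. Take $X_1$ uniform and $X_{t+1}=\pi_{I_t}(X_t)$, where the $I_t$ are independent and uniform on $[1,k]$. Given the permutations, this is a stationary chain. The row sums of $\sqrt{\mathbf P}$ are at most $\sqrt k$, so $H_{1/2}(\mathbf P)\le\log k$.

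Consider a value of $(X^n,I^{n-1})$ in which the pairs $(I_t,X_t)$ are distinct and the pairs $(I_t,X_{t+1})$ are distinct. Its probability is at least $m^{-n}k^{-(n-1)}$, which is its probability under the uniform law. Under the uniform law, the remaining values have total probability at most $n^2/(mk)$. $\square$

### 3.2 Corridor sources

For an even integer $2\le\ell\le m/4$, put
$$\bar\ell=\frac{3\ell+1}2,\qquad w=\Big\lceil\frac m{\bar\ell^2}\Big\rceil,\qquad M=\Big\lfloor\frac m{4\ell}\Big\rfloor .$$
The *corridor chain* has $w$ hubs, together with states $(i,a)$ for $1\le i\le M$ and $1\le a\le2\ell-1$. This uses at most $m$ states. It moves as follows:

- From a hub it goes to $(i,a)$, with $i$ uniform and $a$ independently uniform on $[\ell,2\ell-1]$.
- From $(i,a)$ with $a>1$ it goes to $(i,a-1)$.
- From $(i,1)$ it goes to a uniform hub.

Any unused states lead to a fixed hub. Start the chain in stationarity, label its states by a uniformly random bijection with $A$, and let $\bar P_n$ be the resulting law of $X^n$.

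The times spent at hubs form a stationary renewal process. Its gaps are uniform on $[\ell+1,2\ell]$ and have mean $\bar\ell$. Given these times, the successive hubs and corridors are independent and uniform.

Let $u(d)$ be the probability that $t+d$ is a hub time, given that $t$ is. Appendix B proves that
$$\bar\ell\,u(d)\le1+\psi(d)\quad\text{for all }d\ge1,\qquad\text{where }\psi(d)=3(15/16)^{\lfloor d/(10\ell)\rfloor}. \tag{3}$$

**Theorem 3.2 (Corridor sources imitate uniform noise).** *The corridor chain has $H_{1/2}(\mathbf P)\le(2\log m)/\ell$. There are absolute constants $C,\gamma_0>0$ such that, if $\ell\ge m^{1/5}$, $n\ge\sqrt m$ and $\gamma:=(n^3\ell/m^2)^{1/3}\le\gamma_0$, then*
$$\|\bar P_n-U^n\|\le C\gamma .$$

**Remarks.**

1. *The extremal example.* With $\ell$ of order $m^{1/5}$, the entropy rate is $O(m^{-1/5}\log m)$. Yet the mixture stays close to uniform for order $m^{3/5}$ steps, by which time order $m^{1/5}$ collisions have occurred.

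2. *Other entropies.* The proof bounds the number of possible paths. The same entropy bound therefore holds for the Shannon rate and the topological entropy of the corridor chain.

*Proof.* Only hubs and corridor ends have more than one successor. A path of $t$ steps leaves such states at most $2(t/\ell+1)$ times. Hence there are at most $m^{2t/\ell+2}$ paths of $t$ steps from any state. By Cauchy–Schwarz, the row sums of $(\sqrt{\mathbf P})^t$ are at most $m^{t/\ell+1}$. This proves the entropy bound.

For the rest of the proof, all implied constants are absolute and $\gamma_0$ is sufficiently small. Put $K=n^2/m\ge1$ and $\rho=n/\bar\ell$. The definitions give
$$\rho\ge\frac1{2\gamma^3},\qquad \frac\rho w\le\frac{n\bar\ell}m\le\frac{2\gamma^3}K,\qquad \frac{\rho^3}{w^2}\le2\gamma^3,\qquad K-4\gamma^6\le\frac{\rho^2}w\le K. \tag{4}$$
The last lower bound uses $1/w\ge(\bar\ell^2/m)(1-\bar\ell^2/m)$. The number $N$ of hub times in $[1,n]$ is at most $n/\ell+1\le3\rho$.

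*Step 1: Reduction to hub collisions.* The *pattern* of a string is the partition of $[1,n]$ into classes of times with equal symbols. Both $\bar P_n$ and $U^n$ are invariant under permutations of $A$, so it suffices to compare the laws of their patterns.

Let $\Pi$ be the partition that groups together visits to the same hub and leaves all other times as singletons. It equals the pattern unless some corridor is chosen twice. That event has probability
$$O(\rho^2/M)=O\big(n^2/(m\ell)\big)=O\big(\gamma^2(m/\ell^5)^{1/3}\big)=O(\gamma^2).$$

*Step 2: Typical partitions.* Call a partition *good* if it consists of singletons and $j\le K/\gamma$ pairs, and its paired times $t_1<\dots<t_{2j}$ satisfy $\sum_i\psi(t_{i+1}-t_i)\le\gamma$.

Condition on the hub times. The expected number of pairs of times with the same hub is at most $N^2/(2w)\le5K$. The expected number of such triples is at most $N^3/w^2=O(\gamma^3)$.

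Two given hub times both lie in nonsingleton classes with probability at most $1/w+N^2/w^2$. Hub times are more than $\ell$ apart, and $\sum_{i\ge1}\psi(i\ell)=O(1)$. Hence the sum of $\psi(t'-t)$, over all $t<t'$ lying in nonsingleton classes, has expectation
$$O(N/w+N^3/w^2)=O(\gamma^3).$$
By Markov's inequality, $\Pi$ is good with probability $1-O(\gamma)$.

Next let $x=\sqrt{\rho/\gamma}$, so that $4\le x\le\rho/2$, and let $F=\{N\ge\rho-x\}$. The first hub time is at most $2\ell$. If $F$ fails, the following $\lceil\rho-x\rceil-1$ gaps sum to more than $n-2\ell$, which exceeds their mean by at least $(x-2)\bar\ell$. Their sum has variance at most $\rho\ell^2$. Chebyshev's inequality gives $\mathbb P(F^c)=O(\gamma)$.

*Step 3: Pointwise comparison.* Fix a good partition $\pi$ with $j$ pairs. By (3), its $2j$ paired times are all hub times with probability at most $\bar\ell^{-2j}e^\gamma$. Given any such set of hub times, the probability that $\Pi=\pi$ is
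$$w^{-j}\prod_{i=0}^{N-j-1}\Big(1-\frac iw\Big)\le w^{-j}\exp\Big\{-\frac1w\binom{N-j}2\Big\}.$$
On $F$, the estimates (4) give
$$\frac1w\binom{N-j}2\ge\frac{\rho^2}{2w}-\frac{\rho(x+j+1)}w\ge\frac K2-O(\gamma),$$
because $\rho x/w\le2\gamma$ and $\rho j/w\le2\gamma^2$. Since $w\bar\ell^2\ge m$, it follows that
$$\mathbb P(\Pi=\pi,\ F)\le m^{-j}e^{-K/2+O(\gamma)}.$$

Under $U^n$, the pattern $\pi$ has probability
$$m^{-j}\prod_{i=0}^{n-j-1}\Big(1-\frac im\Big)\ge m^{-j}e^{-K/2-n^3/m^2}\ge m^{-j}e^{-K/2-\gamma^3}.$$
Here we used $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$. Summing over good partitions and applying Steps 1 and 2, every set $\mathcal B$ of patterns satisfies
$$\bar P_n(\mathcal B)\le e^{O(\gamma)}U^n(\mathcal B)+O(\gamma).\qquad\square$$

*Proof of Theorem 1.1(i).* Take $k=\lceil2^h\rceil-1$, so that $2^{h-1}\le k<2^h$. Propositions 2.1 and 3.1 give
$$n^*(\mathcal M_h,\epsilon)\ge\sqrt{(1-3\epsilon)m2^{h-1}}. \tag{5}$$

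Now fix $\gamma_1\in(0,\gamma_0]$ with $C\gamma_1<1-3\epsilon$. Let $\ell$ be the least even integer greater than $\max\{m^{1/5},(2\log m)/h\}$, and let $n=\lfloor\gamma_1(m^2/\ell)^{1/3}\rfloor$.

If $n\ge\sqrt m$, then $\ell\le\gamma_1^3\sqrt m\le m/4$, and Theorem 3.2 with Proposition 2.1 gives $n^*(\mathcal M_h,\epsilon)>n$. Otherwise, (5) already gives a lower bound of order $(m^2/\ell)^{1/3}$. In either case, combining with (5) proves (i). $\square$

## 4 Upper bound

We construct a test that rejects the uniform source and accepts every chain with $H_{1/2}(\mathbf P)\le h$. Throughout, $m$ is sufficiently large and $h$ is in the range of Theorem 1.1. All $o(1)$ terms are uniform in $h$, $\mathbf P$ and the initial distribution.

### 4.1 The test

Set
$$L=\lceil\log m\rceil,\qquad\eta=L^{-3},\qquad\zeta=L^{-2},\qquad b=\big\lceil L^{30}\min\{m^{1/5},\Psi^2/m\}\big\rceil .$$
Let $n$ be the least multiple of $4b^2L^{20}$ that is at least $L^{30}\Psi$, and put
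$$B=b^2,\qquad J=bL^3,\qquad V=4bL^{20},\qquad T=\frac n{4J},\qquad T'=\frac{L^7n}B .$$
Since $\sqrt m\le\Psi=O(m/L^{35})$, we have
$$n\le2L^{30}\Psi=O(m/L^5),\qquad b\ge L^{30},\qquad \frac{n^2}m\ge\frac{L^{30}b}2,\qquad T'\le T\le\eta n. \tag{6}$$

The test reads $X^{4n}$. Divide $[1,3n]$ into $3V$ *windows* of length $n/V=T/L^{17}$. Separately, divide $[1,n]$ into *blocks* numbered $1,\dots,B$, of length $n/B=T'/L^7$. Let $W=\{X_1,\dots,X_n\}$.

The test uses $2J$ random *probes* to see which blocks are revisited. Draw $\sigma$ uniformly from $[1,4T]$ and $\tau_1,\dots,\tau_{2J}$ uniformly from $[0,T)$, all independently. Put $t_j=n+\sigma+4T(j-1)$.

Probe $j$ finds the first time in $[t_j+\tau_j,\,t_j+\tau_j+T)$ whose symbol lies in $W$. It returns the number $Z_j$ of the block in which that symbol first occurred. If there is no such time, $Z_j=0$. Define
$$\mathcal Z=\{Z_1,\dots,Z_J\}\setminus\{0\},\qquad S=\#\{j>J:Z_j\in\mathcal Z\}.$$

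The test *rejects* when all three of the following conditions hold, and accepts otherwise.

**(C1)** The pairs $(X_t,X_{t+1})$, $t<4n$, are distinct, and at most $\eta n/2$ times carry a symbol that occurs more than once in $X^{4n}$.

**(C2)** Any two disjoint collections of $\eta V$ windows each have a symbol in common.

**(C3)** $|\mathcal Z|\ge(1-\zeta)J$ and $S\le(1+\zeta)L^6$.

**Proposition 4.1 (Uniform source).** *Under $U^{4n}$, the test rejects with probability $1-o(1)$.*

*Proof.* The expected number of repeated pairs is at most $8n^2/m^2=o(1)$. The expected number of times with a repeated symbol is at most $16n^2/m=o(\eta n)$. This gives (C1).

Under (C1), each collection of $\eta V$ windows contains at least $\eta n/2$ distinct symbols. Given one collection with this many symbols, a disjoint collection avoids them with probability at most $\exp\{-\eta^2n^2/(2m)\}\le\exp\{-bL^{24}/4\}$. A union bound over at most $3^{3V}$ pairs of collections gives (C2).

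Finally, condition on $X^n$, with $|W|\ge(1-\eta)n$. The $Z_j$ are then independent and identically distributed, with
$$\mathbb P(Z_j=0)\le e^{-T|W|/m}\le e^{-L^{27}/16},\qquad \mathbb P(Z_j=z)\le\frac1{(1-\eta)B}\quad(z\ne0).$$
As $J/B\le L^{-27}$, we have $\mathbb E(J-|\mathcal Z|)=o(\zeta J)$. Given $\mathcal Z$, the count $S$ is binomial with mean at most $L^6/(1-\eta)$. The inequalities of Markov and Chebyshev give (C3). $\square$

### 4.2 Typical behavior of Markov sources

Now fix a chain with $H_{1/2}(\mathbf P)\le h$. Write $G_s=G^T_s$ and $G'_s=G^{T'}_s$. Let
$$\Lambda_s=\{y:G_s(y)<\eta/m\},\qquad\text{so that}\quad G_s(\Lambda_s)\le\eta.$$

The following objects are functions of $X^n$. Let $\mathcal E=\{(X_t,X_{t+1}):t<n\}$, and let $Y_0=s,Y_1,\dots$ be a fresh run of the chain. A *hit* is a time $t$ with $(Y_t,Y_{t+1})\in\mathcal E$. Let $q_u(s)$ be the probability of a hit in $[0,u)$.

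Let $\mu_s$ be the law of the output of a probe applied to this fresh run, with time $0$ in place of $t_j$. The probe begins its search at a state with law $G_s$, so
$$\|\mu_s-\mu_{s'}\|\le\|G_s-G_{s'}\|. \tag{7}$$
Finally, with $B'=(1-\frac1{10L})B$, define
$$g_s(0)=2,\qquad g_s(z)=\min\{B'\mu_s(z),2\}\quad(z\ne0).$$
We write $\mu(g)$ for the mean of $g$ under $\mu$.

**Proposition 4.2 (Typical events).** *With probability $1-o(1)$, all of the following hold.*

(a) *At most $\eta V$ windows have $T$-oscillation above $\eta/(3L)$, and at most $\zeta B$ blocks have $T'$-oscillation above $1/4$.*

(b) *For every $s$, $\;\#\{t\le n:X_t\in\Lambda_s\}\le\sum_{t\le n}G_{X_t}(\Lambda_s)+2\eta n$.*

(c) *For every $s$, $\;\sum_{j\le J}g_s(Z_j)\ge\sum_{j\le J}\mu_{X_{t_j}}(g_s)-\eta J$.*

(d) $\sum_{j>J}\mu_{X_{t_j}}(\mathcal Z)\le(1+\zeta)(S+L^3)$.

(e) *Either (C1) fails, or $\sum_{j\le2J}q_{4T}(X_{t_j})\le L$.*

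*Proof.* (a) By Proposition 2.3, the two average oscillations have expectations at most $8L^{-8}$ and $8L^{-3}$. Apply Markov's inequality.

(b) Fix $s$, $u\in[0,T)$ and $i\in[1,T]$. The $4J$ variables
$$\mathbf 1\{X_{i+vT+u}\in\Lambda_s\}-\mathbf P^u(X_{i+vT},\Lambda_s),\qquad 0\le v<4J,$$
are martingale differences bounded by 1. By Azuma's inequality, their sum exceeds $4\eta J$ with probability at most $e^{-2\eta^2J}$. Since $\eta^2J\ge L^{27}$, we may take a union bound over the at most $m^3$ triples $(s,u,i)$. Now sum over $i$ and average over $u$. Shifting time by $u$ changes the count in (b) by at most $T\le\eta n$.

For the remaining parts, let $\mathcal F_j$ be generated by $\sigma,\tau_1,\dots,\tau_{j-1}$ and $X^{t_j}$. Then $Z_j$ is $\mathcal F_{j+1}$-measurable, and its law given $\mathcal F_j$ is $\mu_{X_{t_j}}$.

(c) Each $g_s$ is $\mathcal F_1$-measurable and takes values in $[0,2]$. Apply Azuma's inequality and a union bound over $s$.

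(d) Write $\Sigma$ for the sum. Successive conditioning gives $\mathbb E\exp\{(1-e^{-\zeta})\Sigma-\zeta S\}\le1$. Hence $(1-e^{-\zeta})\Sigma\le\zeta S+L$ with probability at least $1-e^{-L}$. Now use $\zeta/(1-e^{-\zeta})\le1+\zeta$.

(e) Let $\chi_j$ indicate that $(X_t,X_{t+1})\notin\mathcal E$ for all $t\in[t_j,t_j+4T)$. Since $(1-q)e^q\le1$, successive conditioning gives
$$\mathbb E\prod_j\chi_j\exp\{q_{4T}(X_{t_j})\}\le1.$$
Under (C1) every $\chi_j$ equals 1, so (e) fails with probability at most $e^{-L}$. $\square$

### 4.3 Collisions and mixing

The occupation law changes slowly along the trajectory, and it is identical at any two times with the same symbol. Condition (C2) then forces it to be nearly constant.

**Proposition 4.3 (Collisions certify mixing).** *Suppose (C2) and (a) hold. Then there is a set $\mathcal T\subset[1,3n]$, determined by the trajectory and omitting at most $2\eta n$ times, such that*
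$$\|G_{X_t}-G_{X_{t'}}\|\le\eta\qquad\text{for all }t,t'\in\mathcal T.$$

*Proof.* Form a graph on the windows with $T$-oscillation at most $\eta/(3L)$, joining two windows when they share a symbol. It has at least $2V$ and at most $3V\le2^L$ vertices.

Pick a vertex. For some $r<L$, its ball of radius $r+1$ is at most twice as large as its ball of radius $r$. Declare the smaller ball a *cluster*, delete the larger ball, and repeat in the remaining graph. The resulting clusters are pairwise nonadjacent and contain at least $V$ vertices in total.

If every cluster had fewer than $\eta V$ vertices, the clusters could be split into two groups with at least $\eta V$ vertices each. This contradicts (C2), so some cluster has at least $\eta V$ vertices. By (C2) again, fewer than $\eta V$ vertices lie outside this cluster and its neighbors.

Let $\mathcal T$ be the union of the windows in the cluster and its neighbors. It omits at most $2\eta V$ windows. Any two of its windows are joined by a path with at most $2L+1$ vertices. Passing through the shared symbols along this path, the triangle inequality gives the bound $(2L+1)\eta/(3L)\le\eta$. $\square$

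Call the times $t\in\mathcal T$, and the corresponding states $X_t$, *central*. The offset $\sigma$ is independent of the trajectory, and each time in $(n,3n]$ is one of the $t_j$ with probability $1/(4T)$. So the expected number of noncentral $t_j$ is at most $2\eta J=o(\zeta J)$. Outside an event of probability $o(1)$, therefore:

(f) *Whenever (C2) and (a) hold, at most $\zeta J$ of the times $t_j$ are noncentral.*

If (C1), (C2) and (a)–(f) hold, then at least $J$ of the $t_j$ are central. By (e), there is a central state $s^*$ with
$$q_{4T}(s^*)\le L/J. \tag{8}$$

### 4.4 Escape states

Call $y$ an *escape state* if $q_{2T}(y)\le1/4$. A fresh run from such a state is unlikely to retrace any transition of $X^n$ within $2T$ steps. Escape states play the part of the hubs in Section 3, and the next result rules out long corridors.

**Proposition 4.4 (Escape states are widespread).** *Suppose (C1)–(C3) and (a)–(f) hold. Then at most $B/(10L)$ blocks contain no escape state.*

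*Proof.* Let $\mathcal D$ be the set of blocks with no escape state. A probe that returns an element of $\mathcal D$ has reached a non-escape state within $2T$ steps. The strong Markov property gives $\mu_{s^*}(\mathcal D)\le4q_{4T}(s^*)\le\eta$. By (7), $\mu_s(\mathcal D)\le2\eta$ for every central $s$.

Suppose the conclusion fails, so that at most $B'$ blocks lie outside $\mathcal D$. Fix a central state $s$. The inequality $x\min\{x,2\}\ge2x-1$ gives $\mu_s(z)g_s(z)\ge2\mu_s(z)-1/B'$ for each block $z$. Summing over the blocks outside $\mathcal D$, and adding the term $z=0$, yields
$$\mu_s(g_s)\ge2\big(1-\mu_s(\mathcal D)\big)-1\ge1-4\eta .$$
By (7), $\mu_{X_{t_j}}(g_s)\ge1-6\eta$ whenever $t_j$ is central. Thus (c) and (f) give $\sum_{j\le J}g_s(Z_j)\ge(1-2\zeta)J$.

Discard the terms in which $Z_j$ is zero or repeats an earlier value. By (C3) there are at most $\zeta J$ of them, and each is at most 2. Therefore
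$$B'\mu_s(\mathcal Z)\ge\sum_{z\in\mathcal Z}g_s(z)\ge(1-4\zeta)J.$$
This holds for every central $s$. Using (f) and $J^2/B=L^6$, we get
$$\sum_{j>J}\mu_{X_{t_j}}(\mathcal Z)\ge\frac{1-5\zeta}{1-1/(10L)}\,L^6 .$$
But (d) and (C3) bound this sum by $(1+3\zeta)L^6$. Since $\zeta=L^{-2}$, this is a contradiction for large $m$. $\square$

Conversely, likely transitions that lie near escape states must be retraced. The proof is a last-exit decomposition.

**Proposition 4.5 (Probability of retracing).** *Fix a state $s$ and numbers $p,\theta>0$. Let $\mathcal E'\subset\mathcal E$ consist of pairs with distinct second entries. Suppose that every $(y,y')\in\mathcal E'$ satisfies*
$$\mathbf P(y,y')\ge p,\qquad G_s(y)\ge\theta,\qquad G_s(y')\ge\theta,$$
*and $\|G'_{y'}-G'_{y^*}\|\le1/4$ for some escape state $y^*$, which may depend on $y'$. Then*
$$q_{2T}(s)\ge\frac{T\theta\,|\mathcal E'|}{2(p^{-1}+2T')}.$$

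*Proof.* Call a hit at time $t$ *final* if there is no hit in $(t,t+T]$. Put $r(y)=1-q_T(y)$, and let $a(y)$ be the probability, starting from $y$, of a final hit in $[0,T')$.

There is at most one final hit in $[0,T)$. Taking its expected count from $s$ gives
$$q_{2T}(s)\ge T\sum_{(y,y')\in\mathcal E}G_s(y)\,\mathbf P(y,y')\,r(y'). \tag{9}$$
There are at most two final hits in $[0,2T)$. So at most $2T'$ times $t\in[0,T)$ have a final hit in $[t,t+T')$, and none does unless there is a hit in $[0,2T)$. Taking expectations gives
$$2T'q_{2T}(s)\ge T\sum_yG_s(y)\,a(y). \tag{10}$$

Now let $(y,y')\in\mathcal E'$, and let $\tau$ be uniform on $[0,T')$ and independent of the run. Starting from a state $v$, the probability of no hit in $[\tau,\tau+T)$ is $G'_v(r)$. It is at least $3/4$ for $v=y^*$, and hence at least $1/2$ for $v=y'$.

On this event there are two possibilities. If there is no hit before $\tau$, then there is none in $[0,T)$. Otherwise, the last hit before $\tau$ is final. Consequently
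$$r(y')+a(y')\ge1/2.$$
Multiply (9) by $p^{-1}$, add (10), and retain the terms that come from $\mathcal E'$. $\square$

### 4.5 Proof of Theorem 1.1(ii)

Assume (a)–(f) and the conclusion of Proposition 2.2. Together these have probability $1-o(1)$. We show that (C1)–(C3) cannot also hold, so suppose that they do.

Apply (C2) to the first and the last $\eta V$ windows of $[1,n]$. This gives $i\le\eta n$ and $j>n-\eta n$ with $X_i=X_j$. With $I=(\eta n,\,n-\eta n]$, Proposition 2.2 yields
$$\sum_{t\in I}\log\frac1{p_t}\le nh+6L. \tag{11}$$

*Case 1: $h\le m^{-1/5}$.* By Proposition 4.4, at least $B/2$ blocks lie inside $I$ and contain an escape state $X_t$. At such a time, $p_t\le q_{2T}(X_t)\le1/4$. So (11) gives $B\le nh+6L$.

In this case $\Psi^3\ge m^2h$ and $\Psi\le2m^{3/5}$. The second inequality gives $b\ge L^{30}\Psi^2/(4m)$, and hence
$$B\ge\frac{L^{60}\Psi^4}{16m^2}\ge\frac{L^{60}\Psi h}{16}\ge\frac{L^{30}nh}{32}.$$
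Since also $B\ge L^{60}$, this is a contradiction.

*Case 2: $h>m^{-1/5}$.* Call $t\in I$ *heavy* if $p_t\ge2^{-h-2}$. By (11), and since $6L\le n$ and $h+2\le L$, the number of other times in $I$ is at most
$$n\,\frac{h+1}{h+2}\le n-\frac nL.$$
So at least $n/L-2\eta n$ times are heavy.

Call $t\le n$ *regular* if it satisfies the following four conditions.

- The symbol $X_t$ occurs only once in $X^n$. By (C1), this excludes at most $\eta n$ times.
- $X_t\notin\Lambda_{s^*}$. At central times $G_{X_t}(\Lambda_{s^*})\le2\eta$, so by (b) this excludes at most $6\eta n$ times.
- The block of $t$ has $T'$-oscillation at most $1/4$. By (a), this excludes at most $\zeta n$ times.
- The block of $t$ contains an escape state. By Proposition 4.4, this excludes at most $n/(10L)$ times.

In total, at most $n/(5L)$ times are not regular. Hence there are at least $n/(2L)$ heavy times $t$ for which both $t$ and $t+1$ are regular.

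The corresponding pairs $(X_t,X_{t+1})$ satisfy the hypotheses of Proposition 4.5 with $s=s^*$, $p=2^{-h-2}$ and $\theta=\eta/m$. Combining that proposition with (8) and $JT=n/4$ gives
$$2^{h+2}+2T'\ge\frac{n^2}{16L^5m}. \tag{12}$$
However, $2^h\le L^{-60}n^2/m$. In this case we also have $n\ge\Psi\ge m^{3/5}$ and $b\ge L^{30}m^{1/5}$, so
$$T'\le L^{-53}\,n\,m^{-2/5}\le L^{-53}\,n^2/m .$$
These two bounds contradict (12).

The test therefore accepts every chain with $H_{1/2}(\mathbf P)\le h$ with probability $1-o(1)$. By Propositions 4.1 and 2.1(ii), for large $m$,
$$n^*(\mathcal M_h,\epsilon)\le4n\le8L^{30}\Psi\le9(\log m)^{30}\Psi.\qquad\square$$

## 5 Conclusions and future directions

The collision principle behind the universal bounds of [13] extends only partly to Markov sources. Within the range of Theorem 1.1, it gives the correct exponent when the entropy bound is at least one fifth of $\log m$. Below that point, and down to $h=m^{-1/5}$, making the sources more predictable saves at most a polylogarithmic factor in blocklength. The obstruction is that a chain can produce its collisions at one set of states while having low entropy at another.

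Three questions are not settled here.

1. The logarithmic factors in Theorem 1.1 do not match, and the exponent 30 has not been optimized.
2. We have kept $\epsilon$ fixed and $m$ large, so the optimal dependence on $\epsilon$ remains open.
3. The upper bound is information-theoretic. Condition (C2) ranges over exponentially many collections of windows, and we do not give an efficient compressor.

## Appendix A: Proof of Proposition 2.3

Write $G_s=G^T_s$ and $\alpha=d/T$. For an interval $[t,t+d)$, consider the measure-valued martingale
$$\nu_u=\mathbb E\big[G_{X_{t+d}}\mid X^{t+u}\big],\qquad0\le u\le d.$$
Both $\nu_u$ and $G_{X_{t+u}}$ are averages of $T$ consecutive powers of $\mathbf P$ started from $X_{t+u}$, and they share at least $T-d$ of these powers. Thus $\|\nu_u-G_{X_{t+u}}\|\le\alpha$. The oscillation of the interval is therefore at most $2\Delta+2\alpha$, where $\Delta=\max_u\|\nu_u-\nu_0\|$.

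The process $\|\nu_u-\nu_0\|$ is a submartingale. With $D$ denoting relative entropy and $H$ entropy, the inequalities of Doob and Pinsker give
$$\mathbb E\Delta^2\le4\,\mathbb E\|\nu_d-\nu_0\|^2\le2\,\mathbb E D(\nu_d\|\nu_0)=2\big[\mathbb EH(\nu_0)-\mathbb EH(G_{X_{t+d}})\big].$$
The distributions $\nu_0$ and $G_{X_t}$ have a common component of weight $1-\alpha$. The standard bounds on the entropy of a mixture give
$$H(\nu_0)\le H(G_{X_t})+\alpha\log m+\alpha\log(e/\alpha)\le H(G_{X_t})+3\alpha\log m,$$
where we used $\alpha\ge1/m$ and $m\ge3$.

Now average over the $k$ intervals. The entropies telescope and $1/k\le\alpha$, so the average of $\mathbb E\Delta^2$ is at most $8\alpha\log m$. By Cauchy–Schwarz, the expected average oscillation is at most
$$2\sqrt{8\alpha\log m}+2\alpha\le8\sqrt{\alpha\log m}.\qquad\square$$

## Appendix B: Proof of the renewal estimate (3)

We have $u(d)=0$ for $1\le d\le\ell$, and $u(d)=1/\ell$ for $\ell<d\le2\ell$. Each later value is an average of earlier values with positive index. Thus $u(d)\le1/\ell$ for all $d\ge1$, which proves (3) for $d<2\ell$.

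The waiting time to the next hub is a Markov chain on $[0,2\ell)$. Denote its kernel by $\mathbf Q$ and its stationary distribution by $\pi$, so that $\pi(0)=1/\bar\ell$.

The first hub times of two copies differ by less than $2\ell$. Write this difference as a sum of four integers, each of modulus at most $\ell/2$. Two uniform gaps can be coupled to differ by any prescribed such integer with probability at least $1/2$. Doing so for four successive gaps makes the copies meet by time $10\ell$ with probability at least $1/16$. Consequently,
$$\|\mathbf Q^t(0,\cdot)-\pi\|\le(15/16)^{\lfloor t/(10\ell)\rfloor}.$$
For $d\ge2\ell$, this gives
$$u(d)-\frac1{\bar\ell}=\sum_{a=0}^{2\ell-1}\big[\mathbf Q^{d-2\ell}(0,a)-\pi(a)\big]u(2\ell-a)\le\frac1\ell\Big(\frac{15}{16}\Big)^{\lfloor d/(10\ell)\rfloor-1}.$$
Multiplying by $\bar\ell\le2\ell$ proves (3). $\square$
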